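# Planning over Chain Causal Graphs with One Fixed Domain Transition Graph of Size 6 Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The class $\mathbb{C}_n^k$ consists of the planning problems whose causal graph is a directed path and whose variables have at most $k$ values. Giménez and Jonsson (2009) proved that plan existence is NP-hard for $k\ge5$, by writing a formula into the operators. We show that the operators need not carry any information. There is one deterministic domain transition graph on six values such that plan existence is PSPACE-complete for chains in which the first variable is constant and all other variables have this graph. Only the last variable has a goal. Each variable can reach just three of its values, so the hardness result covers $\mathbb{C}_n^k$ for all $k\ge3$. We also prove, with no complexity assumption, that for every fixed $k\ge3$ the nondeterministic space complexity of plan existence for $n$ variables is $\Theta(n\log k)$, with constants independent of $k$.

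## 1. Introduction

A hardness result for a class of planning problems tells us which restrictions cannot lead to efficient algorithms. Chains are a natural test case, because each variable depends on one other variable and influence travels in one direction. Planning for $\mathbb{C}_n^2$ is tractable (Brafman & Domshlak, 2003), while plan existence for $\mathbb{C}_n^5$ is NP-hard (Giménez & Jonsson, 2009).

The latter reduction tailors the domain transition graphs (DTGs) to the formula. It does not address a system of identical components, whose operators are known in advance and whose initial state is the real input. Nor does it say how much memory a planner needs. We prove two results on these questions.

1. **One DTG suffices** (Theorem 5.2). We give an explicit function $f:D\times D\to D$ with $|D|=6$. Take a word over $D$, and allow any letter $b$ with left neighbour $a$ to be replaced by $f(a,b)$. Deciding whether the last letter can ever change is PSPACE-complete. Every language in nondeterministic linear space reduces to this problem with a linear increase in length.

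2. **Storing a full state is optimal up to a constant factor** (Theorem 6.3). For fixed $k\ge3$, the number of bits per variable that a nondeterministic algorithm needs for $\mathbb{C}_n^k$ lies between $c\log k$ and $\log k$, where $c>0$ is an absolute constant. As $k$ grows, it is at least $(1/3-o(1))\log k$.

| $\mathbb{C}_n^k$ | Status in Giménez and Jonsson (2009) | Nondeterministic space | Hardest single fixed DTG |
|---|---|---|---|
| $k=2$ | P | not studied here | P |
| $k\in\{3,4\}$ | open | **Θ(n log k)** | ? |
| $k=5$ | NP-hard | **Θ(n log k)** | ? |
| $k\ge6$ | NP-hard | **Θ(n log k)** | **PSPACE-complete** |

Table 1: Plan existence over chains, with the two main results in boldface.

Under $f$ each variable stays within three values. The first result therefore implies PSPACE-completeness for every $k\ge3$, even with four fixed deterministic ternary DTGs. It also gives a time lower bound under the Exponential Time Hypothesis, and an undecidability result for periodic chains of unknown length.

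Sections 2 and 3 cover earlier work and notation. Section 4 simulates Turing machines by ternary variables of a very restricted kind, and Section 5 merges these into one DTG. Section 6 proves the space bounds, and Section 7 lists what remains open.

## 2. Related Work

Propositional planning is PSPACE-complete (Bylander, 1994), even for acyclic causal graphs (Jonsson, Jonsson, & Lööw, 2014). Domshlak and Dinitz (2001) introduced the chain class and showed that three values can force exponentially long plans. Giménez and Jonsson proved NP-hardness for chains, first with unbounded domains (2008) and then with five values (2009). Bäckström and Jonsson studied hardness for broader classes of causal graphs (2013), and explicit time and space bounds for planning (2017).

The 2009 paper is the closest to this one, and we take two ideas from it. One is to read the successive values of a variable as a message of bits separated by $x$. The other is to prevent losses by making the end of the chain demand as many symbols as the beginning can supply.

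Fixed local rules are known to be hard in other models. Wrochna (2018) gives a fixed digraph for which reconfiguring walks is PSPACE-complete, but each change there is constrained by both neighbours. Wächter and Weiß (2023) and Dong and Li (2026) prove PSPACE-completeness for pipelines built from a fixed set of transducers. Their stages must read every input letter exactly once, whereas a planning variable may skip a value or use it repeatedly. Our function $f$ can be viewed as a one-way asynchronous cellular automaton. Baburin et al. (2025) show that such automata are not universal when the outcome must be correct for every update schedule. In planning, the planner chooses the schedule.

Checking a computation with one automaton per tape cell goes back to Kozen (1977). Wehar (2014) derives unconditional space lower bounds from simulations of this kind, and Section 6 follows that strategy. Section 4 uses Christoffel morphisms (Berstel et al., 2008) and Sylvester's classical two-coin argument. Its insertion maps resemble the three-letter substitutions of Cassaigne, Labbé, and Leroy (2017).

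## 3. Notation

We write $[i..j]$ for $\{i,\dots,j\}$ and take logarithms to base 2. For words, $u\preceq w$ means that $u$ is a subsequence of $w$.

A problem in $\mathbb{C}_n^k$ has variables $v_1,\dots,v_n$ with at most $k$ values each, an initial state, a partial goal state, and a set of operators. The operator $\langle v_{i-1}=l,v_i=a;\ v_i=b\rangle$ changes $v_i$ from $a$ to $b$ when $v_{i-1}=l$. It is an edge $a\to b$ with label $l$ in the DTG of $v_i$. The edges of $v_1$ have no labels. A DTG is *deterministic* if no two edges leaving the same value share a label. A *plan* is an applicable sequence of operators that reaches the goal, and each application is a *move*.

The *trajectory* of a variable is the word formed by its initial value and its value after each of its moves. A word $u$ is an *output* of $v_i$ on *input* $w$ if $u$ is a path in the DTG of $v_i$, starting at the initial value, whose labels can be matched to non-decreasing positions of $w$. If $w\preceq w'$, every output on $w$ is also an output on $w'$.

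Words $w_1,\dots,w_n$ are the trajectories of some execution if and only if $w_1$ is a path from the initial value of $v_1$ and each later $w_i$ is an output of $v_i$ on $w_{i-1}$. For sufficiency, insert the moves of $v_i$ at their matched positions into an execution for $v_1,\dots,v_{i-1}$. These moves affect no earlier variable.

A *segment* is a sequence of consecutive variables. Its input is that of its first variable, and its outputs are the resulting trajectories of its last variable.

## 4. Ternary Gates Simulate Linear Space

An *arc* is a word $ab$ of two distinct letters of $\{0,1,x\}$. A *gate* is a variable with domain $\{0,1,x\}$, initial value 1, and one of the deterministic DTGs of Table 2.

| Gate | DTG |
|---|---|
| Copier $C$ | for every arc $ab$, an edge $a\to b$ with label $b$ |
| Blocker $B_{ab}$ | as $C$, without the edge $a\to b$ |
| Inserter $I_{ab}$ | as $C$, with the edge $a\to b$ replaced by an edge $a\to c$ with label $b$ |

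Table 2: The gates. The letter $c$ is the one different from $a$ and $b$.

Fix a nondeterministic one-tape Turing machine $M$. Given configurations $\alpha,\omega$ on $\ell$ tape cells and an integer $\lambda\ge1$, we construct a problem $P(\alpha,\omega,\lambda)$. It consists of a constant variable followed by $O(\ell+\lambda)$ gates. It is solvable exactly when $M$ can go from $\alpha$ to $\omega$ in at most $T$ steps, for a certain $T\ge2^\lambda$.

### 4.1 Intuition

The problem has three parts. The source generates an exponentially long message. The body modifies the message but cannot increase its number of separators. The sink requires all the separators, so the body must lose none.

A message consists of blocks $1010\cdots1$, and its content is the sequence of block sizes. The body has two basic operations. A *shift* moves each boundary between blocks by at most one unit. A *sieve* rejects prescribed block sizes. To reject the size $pq$, it checks that each size is of the form $ip+jq$ with $i,j\ge1$.

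After some shifts, the displacements of successive boundaries behave like the values of a bounded counter, and a sieve can dictate the increments of this counter. Such counters suffice to check the rows of an array of bits and to compare consecutive rows. Row $t$ will describe step $t$ of the machine.

### 4.2 Formal Proof

Lemmas 4.2–4.6 describe what sequences of gates do to words. Lemmas 4.7–4.9 construct shifts, sieves and counters. Lemmas 4.11 and 4.12 implement arrays, Lemma 4.13 builds the source, and Theorem 4.15 assembles the reduction.

**Definition 4.1.** A *walk* is a word over $\{0,1,x\}$ that starts with 1 and has no two equal adjacent letters. It *avoids* an arc $e$ if $e$ is not a factor of it. The map $\iota_{ab}$ replaces every factor $ab$ of a walk by $acb$, where $c$ is the third letter.

The walk $\iota_e(w)$ avoids $e$, contains $w$ as a subsequence, and has the same last letter as $w$.

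**Lemma 4.2.** *Let $u,w$ be walks and $e$ an arc.*

*(a) If $u\preceq w$ and $w$ avoids $e$, then $\iota_e(u)\preceq w$. Consequently, $\iota_e$ is monotone for $\preceq$.*

*(b) The outputs of $C$ on $w$ are the walks $u\preceq w$. The outputs of $B_e$ are those among them that avoid $e$.*

*(c) The walk $\iota_e(w)$ is an output of $I_e$ on $w$. Every output avoids $e$ and is a subsequence of $\iota_e(w)$.*

*Proof.* Let $e=ab$, with third letter $c$. In a walk that avoids $e$, there is a $c$ between any $a$ and any later $b$. This proves the first claim of (a). Monotonicity follows by applying it to $u\preceq\iota_e(w)$. Part (b) is immediate from Table 2.

For (c), the gate produces $\iota_e(w)$ by following its predecessor, taking $a\to c\to b$ at each factor $ab$. Every output avoids $e$, since the DTG has no edge $a\to b$.

To embed an arbitrary output in $\iota_e(w)$, match its initial value to the first position. Match each value reached by an ordinary edge to the position at which that edge is taken. When the replaced edge is taken, the predecessor is at a $b$, and the previous value $a$ is matched to an earlier position. Match the new value to a $c$ of $\iota_e(w)$ between these two positions. The matching is non-decreasing, and it is strictly increasing because adjacent letters differ. □

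For a sequence of arcs $E=(e_1,\dots,e_r)$, let $\Phi_E=\iota_{e_r}\circ\dots\circ\iota_{e_1}$. Define the segments
$$I_E=I_{e_1},\dots,I_{e_r},\qquad B_E=B_{e_r},\dots,B_{e_1},\qquad F_E=B_E,\ I_{e_2},\dots,I_{e_r}.$$
We call $F_E$ a *filter*.

**Lemma 4.3.** *On an input walk $w$, the following hold.*

*(a) $I_E$ can output $\Phi_E(w)$, and every output is a subsequence of $\Phi_E(w)$.*

*(b) Every output $u$ of $B_E$ satisfies $\Phi_E(u)\preceq w$. Conversely, if a walk $u$ satisfies $\Phi_E(u)\preceq w$, then $\iota_{e_1}(u)$ is an output.*

*(c) Every output $w'$ of $F_E$ satisfies $w'\preceq\Phi_E(u)\preceq w$ for some walk $u$. Every walk $\Phi_E(u)\preceq w$ is an output.*

*Proof.* Part (a) follows from Lemma 4.2 by induction.

For (b), let $u_j$ be the trajectory of $B_{e_j}$. Then $u=u_1\preceq\dots\preceq u_r\preceq w$, and $u_j$ avoids $e_j$. By Lemma 4.2(a) and induction, $\iota_{e_j}\cdots\iota_{e_1}(u)\preceq u_j$. For the converse, take $u_j=\iota_{e_j}\cdots\iota_{e_1}(u)$.

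Part (c) combines (a) and (b), since $\iota_{e_1}$ fixes every output of $B_E$. □

**Definition 4.4.** For a bit string $y=y_1\cdots y_N$ with $y_1=1$, let $\langle y\rangle=y_1xy_2x\cdots y_Nx$. The *block of size* $g$ is $\beta_g=1(01)^{g-1}$. The *message with sizes* $g_1,\dots,g_m$ is $\langle\beta_{g_1}\cdots\beta_{g_m}\rangle$.

We use two kinds of arc sequence. The first is
$$E^*=(10,\ 01,\ 0x,\ 01,\ x1,\ 01).$$
For the second, consider the following morphisms of $\{1,x\}^*$:
$$\mu_1:\ 1\mapsto1,\ x\mapsto1x,\qquad\qquad \mu_2:\ 1\mapsto1x,\ x\mapsto x.$$
If the images of $1$ and $x$ under $\mu$ have lengths $(p,q)$, then $\mu\circ\mu_1$ gives lengths $(p,p+q)$ and $\mu\circ\mu_2$ gives $(p+q,q)$. By Euclid's algorithm, every pair of coprime positive integers $(p,q)$ is obtained from some composition $\mu$. The sequence $E(p,q)$ consists of:

- the arc $1x$;
- for each factor of $\mu$, in order of application, the arcs $(0x,1x)$ if it is $\mu_1$, and $(10,1x)$ if it is $\mu_2$;
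- the arcs $(0x,01,10)$.

Suppose that a walk ends in $x$ and avoids $1x$. Cut it in the middle of every factor $x1$. Each resulting *piece* has the form $z_10z_20\cdots0z_g$ with $z\in1\{1,x\}^*x$. Conversely, every concatenation of such pieces is a walk that avoids $1x$.

**Lemma 4.5.** *Let $u$ range over the walks that end in $x$.*

*(a) The walks $\Phi_{E^*}(u)$ are exactly the $\langle y\rangle$ with $y\in1\{01,001\}^*$.*

*(b) $\Phi_{E(p,q)}(u)$ is a message with one block for each piece of $\iota_{1x}(u)$. A piece with $i$ ones and $j$ letters $x$ gives a block of size $ip+jq$. Hence the walks $\Phi_{E(p,q)}(u)$ are exactly the messages with all sizes in*
$$S(p,q)=\{ip+jq: i,j\ge1\}.$$

*Proof.* (a) The first two insertions produce exactly the walks $\langle y\rangle$. The next two replace each bit 0 by $01$. The last two replace each bit 1 other than the first by $01$.

(b) The pair $(0x,1x)$ turns each $0x$ into $010x$, and so applies $\mu_1$ to the word $z$ of each piece. The pair $(10,1x)$ turns each $10$ into $10x0$, and so applies $\mu_2$. Neither pair creates or removes a cut. After all the pairs, the word $z$ has length $g=ip+jq$.

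The last three insertions act on arcs by $0x\mapsto0x1x$, $01\mapsto0x1$ and $10\mapsto1x0$, and they leave $x0$ and $x1$ unchanged. They turn the piece into $1x(0x1x)^{g-1}=\langle\beta_g\rangle$. □

Let $|w|_x$ be the number of letters $x$ in $w$. A segment is *conservative* if $|w'|_x\le|w|_x$ for every output $w'$ on every walk $w$. An output is *lossless* if equality holds.

Filters are conservative, and so are $I_{x0}$ and $I_{x1}$, which insert no $x$. If a concatenation of conservative segments has a lossless output, then the output of each of them is lossless. Note also that the only walk $w\preceq\langle y\rangle$ with $|w|_x=|y|$ is $\langle y\rangle$ itself.

**Lemma 4.6.** *Let $E$ be $E^*$ or $E(p,q)$, and let the walk $w$ end in $x$. The lossless outputs of $F_E$ on $w$ are exactly the walks $\langle y\rangle\preceq w$ that lie in the image of $\Phi_E$ and have $|y|=|w|_x$.*

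*Proof.* These walks are outputs by Lemma 4.3(c). If $w'$ is a lossless output, then $w'\preceq\Phi_E(u)\preceq w$, and $\Phi_E(u)$ contains every $x$ of $w$. So $\Phi_E(u)$ and $u$ end in $x$. By Lemma 4.5, $\Phi_E(u)$ has the form $\langle y\rangle$, and therefore $w'=\Phi_E(u)$. □

The *shift* is the conservative segment
$$J=I_{x1},\ F_{E^*},\ I_{x0},\ F_{E(1,1)}.$$
We write $J^r$ for $r$ consecutive copies of it.

**Lemma 4.7.** *Let the input be a message with sizes $g_1,\dots,g_m\ge2r+4$. The lossless outputs of $J^r$ are exactly the messages with sizes*
$$g_i+\varepsilon_i-\varepsilon_{i-1},\qquad i\in[1..m],$$
*where the offsets satisfy $\varepsilon_i\in[-r..r]$ and $\varepsilon_0=\varepsilon_m=0$.*

*Proof.* It suffices to treat one copy of $J$ on sizes at least 4, and then iterate. Let the input be $\langle y\rangle$.

The map $\iota_{x1}$ replaces $x1x$ by $x01x$. By Lemmas 4.5 and 4.6, the lossless outputs of the first half of $J$ are the $\langle y'\rangle$ such that $y'\le y$ bitwise, $y'$ starts and ends with 1, and $y'$ contains neither $11$ nor $000$.

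In the same way, the second half turns $\langle y'\rangle$ into any $\langle y''\rangle$ such that $y''\ge y'$ and $y''$ is a concatenation of blocks of size at least 2. Such a $y''$ contains neither $00$ nor $111$.

Each boundary between blocks of $y$ lies in the middle of a window $0110$. The windows are disjoint, and each has a 1 on both sides. The first half cannot lower a 1 outside the windows, and it must lower exactly one 1 in each window. This gives $0010$ or $0100$. The second half cannot raise an isolated 0, and it must raise exactly one bit of each $00$.

Each window thus becomes $1010$, $0110$ or $0101$. These correspond to the offsets $-1$, $0$ and $1$. All combinations are possible, because all resulting sizes are at least 2. □

Fix a number of columns $s\ge1$, which will depend only on $M$. Put
$$h=2s+1,\qquad R=(4s+1)h,\qquad W=5R.$$

**Lemma 4.8.** *There is an integer $G>4W^2+W$ with $G\equiv1\pmod{3R}$ and the following property. For each $Z\subseteq[-W..W]$ there is a conservative segment $\mathrm{Sieve}(Z)$. On a message with sizes $G+d_i$, where all $|d_i|\le W$, it has a lossless output if and only if all $d_i$ lie in $Z$. That output is the input.*

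*Proof.* Choose distinct primes $p_d>2W$ for $d\in[-W..W]$. By the Chinese remainder theorem, there are arbitrarily large $G\equiv1\pmod{3R}$ with $G+d\equiv p_d\pmod{p_d^2}$ for all $d$. For large $G$ we have $G+d=p_dq_d$, where $q_d>2W$ is coprime to $p_d$.

Write $p,q$ for $p_d,q_d$. We have $pq\notin S(p,q)$, because $pq=ip+jq$ would force $q\mid i$ and hence $j\le0$.

Now let $0<|g-pq|\le2W$, and choose $i\in[1..q]$ with $ip\equiv g\pmod q$. Since $q$ does not divide $g$, we have $i<q$. So $g-ip\ge p-2W>0$, and $g\in S(p,q)$.

Thus $G+d$ is the only size in $[G-W..G+W]$ that $F_{E(p_d,q_d)}$ rejects. Concatenate these filters for all $d\notin Z$ and apply Lemma 4.6. □

From now on we describe a message by its *entries* $d_i=g_i-G$. For $j\in[1..s]$ and $b\in\{0,1\}$, let
$$d(j,b)=(4j+2b-1)h,\qquad \Delta=\{0,-3R\}\cup\{\pm d(j,b): j\in[1..s],\ b\in\{0,1\}\}.$$
Distinct elements of $\Delta$ differ by at least $2h>4s$. In the lossless executions below, all entries stay in $[-W..W]$, so Lemmas 4.7 and 4.8 apply.

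A *test* consists of a radius $r\le s$ and a set of integer increments $A_d$ for each $d\in\Delta$. A message with entries $d_1,\dots,d_m\in\Delta$ *passes* the test if there are counter values $\varepsilon_0,\dots,\varepsilon_m\in[-r..r]$ with
$$\varepsilon_0=\varepsilon_m=0,\qquad \varepsilon_i-\varepsilon_{i-1}\in A_{d_i}.$$

**Lemma 4.9.** *For each test there is a conservative segment that, on a message with entries in $\Delta$, has a lossless output if and only if the message passes. That output is the input.*

*Proof.* Use $J^r$, $\mathrm{Sieve}(Z)$, $J^r$, $\mathrm{Sieve}(\Delta)$, where
$$Z=\{d+a: d\in\Delta,\ a\in A_d,\ |a|\le2r\}.$$
The first $J^r$ changes each entry by at most $2r$. Elements of $\Delta$ are more than $4r$ apart, so the first sieve accepts exactly when the change of each $d_i$ lies in $A_{d_i}$.

After the second $J^r$, each entry is within $4r$ of its original value. The last sieve therefore accepts only the original message, which is obtained by negating the offsets. □

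**Definition 4.10.** A *row* $(b_1,\dots,b_s)\in\{0,1\}^s$ is encoded by the entries
$$d(1,b_1),\ -d(1,b_1),\ \dots,\ d(s,b_s),\ -d(s,b_s).$$
An *array* $X\in\{0,1\}^{T\times s}$ is encoded by the entry 0, followed by its $T$ rows, followed by the entry $-3R$. The *initial message* $w^0$ has the $2sT+2$ entries $0,\dots,0,-3R$.

Let $K_{2j-1}=\{d(j,0),d(j,1)\}$ and $K_{2j}=\{-d(j,0),-d(j,1)\}$. In the tests below, every increment that is not mentioned is 0.

**Lemma 4.11.** *There is a conservative segment $\mathrm{Format}$, independent of $T$, whose lossless outputs on $w^0$ are exactly the encodings of the arrays with $T$ rows.*

*Proof.* Begin with $J^R$ and $\mathrm{Sieve}(\Delta)$. Every encoding can be obtained, since the offsets it needs are 0 or $d(j,b)\le R$. In any lossless output, the last entry is $-3R$ and no other entry is.

For disjoint sets $Y,Z\subseteq\Delta\setminus\{0,-3R\}$, let $\mathrm{Alt}(Y,Z)$ be the test of radius 1 with increment $-1$ on the entry 0, $+2$ on $Y$, $-2$ on $Z$, and $+1$ on $-3R$. Append the following tests:

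- $\mathrm{Alt}(\emptyset,\emptyset)$;
- $\mathrm{Alt}(K_a,K_{a'})$ for all $a<a'$;
- $\mathrm{Alt}(\{d(j,b)\},\{-d(j,b)\})$ for all $j$ and $b$.

Every encoding passes them. Conversely, suppose that a message passes them all. The first test shows that exactly one entry is 0. This is the first entry, since otherwise a test of the second kind would take the counter to $\pm2$ at once.

Given this, $\mathrm{Alt}(Y,Z)$ says that the entries from $Y$ and $Z$ alternate, starting with $Y$ and ending with $Z$. The tests of the second kind thus force the pattern $(K_1\cdots K_{2s})^T$. By induction on the rows, those of the third kind force each $d(j,b)$ to be followed by its negative. □

We use three instructions on arrays.

- $\mathrm{Guess}(j)$ replaces column $j$ by an arbitrary column.
- $\mathrm{Exclude}(b_1,\dots,b_s)$ checks that no row equals $(b_1,\dots,b_s)$.
- $\mathrm{Link}(i,j,b,b')$, for $i<j$, checks that $(b,X_{1j},\dots,X_{Tj})=(X_{1i},\dots,X_{Ti},b')$.

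A successful check leaves the array unchanged, and a failed check has no result.

**Lemma 4.12.** *For each instruction there is a conservative segment, independent of $T$, whose lossless outputs on the encoding of an array are exactly the encodings of the possible results.*

*Proof.* *Guess.* Obtain $\Delta'$ from $\Delta$ by replacing $\pm d(j,0)$ and $\pm d(j,1)$ with $\pm4jh$. Distinct elements of $\Delta'$ also differ by at least $2h$. Use $J^h$, $\mathrm{Sieve}(\Delta')$, $J^h$, $\mathrm{Sieve}(\Delta)$.

In each half, scan the entries from the left, assuming that the current offset is 0. An entry outside column $j$ changes by at most $h$. It is therefore unchanged, and the offset stays 0.

The first entry of a pair in column $j$ also changes by at most $h$. It becomes $4jh$ in the first half, and $d(j,0)$ or $d(j,1)$ in the second. The offset after the pair equals the sum of its two new entries. So the second entry is within $h$ of the negative of the first, and must equal it. The offset is then 0 again. Both choices of bit are available in every row, independently of the other rows.

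*Exclude.* Use the test of radius $s-1$ with increment $+2$ on each $d(j,b_j)$, and arbitrary increments on $0$, $-3R$ and $K_{2s}$. The counter can be reset before each row and after the last. Within a row it rises by twice the number of positions that agree with $(b_1,\dots,b_s)$. This fits within the radius exactly when fewer than $s$ positions agree.

*Link.* For each $a\in\{0,1\}$, use a test of radius 1 with the following increments.

| Entry | $0$ | $d(i,a)$ | $d(j,a)$ | $-3R$ |
|---|---|---|---|---|
| Increment | $+1$ if $b=a$, else $-1$ | $-2$ | $+2$ | $-1$ if $b'=a$, else $+1$ |

Let $c_t$ and $c'_t$ count the occurrences of $a$ among the first $t$ terms of the left and right sides of the required equation. The counter equals

- $-1+2(c_t-c'_t)$ after column $i$ of row $t$,
- $-1+2(c_{t+1}-c'_t)$ after column $j$ of row $t$,
- $2(c_{T+1}-c'_{T+1})$ at the end.

If the equation holds, both tests pass. If both tests pass, then $c_t\ge c'_t$ for all $t\le T+1$ and both values of $a$. On each side the two counts sum to $t$. So all counts agree, and the equation holds. □

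**Lemma 4.13.** *For each $\lambda\ge1$ there are $T\ge2^\lambda$ and a sequence $E_0$ of $O(\lambda)$ arcs such that $\Phi_{E_0}(1x)=w^0$.*

*Proof.* The Fibonacci sequence is purely periodic modulo $2s$. Let $\pi\ge2s$ be a period. Let $(p,q)$ be the lengths given by $(\mu_1\circ\mu_2)^{\pi\lambda}$, and put $m=p+q$. Then $m$ is the Fibonacci number of index $3+2\pi\lambda$. Hence $m\equiv2\pmod{2s}$ and $m\ge2^{\pi\lambda+1}$, so $m=2sT+2$ with $T\ge2^\lambda$.

Let $E_0$ be $E(p,q)$ followed by $E(G-6R,3R)$. The latter is defined because $G\equiv1\pmod{3R}$. By Lemma 4.5(b), the first part maps $1x$ to $\langle\beta_m\rangle$. The walk $\iota_{1x}(\langle\beta_m\rangle)$ consists of $m-1$ pieces $10x0x$ and a last piece $10x$. The second part therefore produces the sizes $G,\dots,G,G-3R$. □

A *transducer* is a nondeterministic finite automaton with one initial and one final state, each of whose transitions reads one letter and writes one letter. A sequence of transducers *accepts* a word if they all have runs from the initial to the final state, where the first reads this word and each later one reads what its predecessor writes.

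**Lemma 4.14.** *Let $M$ have tape alphabet $\Gamma$ and control states $Q$. For configurations $\alpha,\omega$ on $\ell$ cells, there are $\ell+1$ transducers with the following property. For every $T$, they accept $\bot^T$ if and only if $M$ can go from $\alpha$ to $\omega$ in at most $T$ steps without leaving these cells. They have $O(|\Gamma||Q|)$ states and $O(|Q|)$ letters, and come from a finite family that depends only on $M$.*

*Proof.* Use one transducer per cell. Its state is the tape symbol, together with the control state if the head is on this cell. Its initial and final states are given by $\alpha$ and $\omega$. The letter read describes what crosses the left boundary of the cell in the current step, and the letter written does the same for the right boundary. A letter is either $\bot$, for no crossing, or a direction together with a control state.

A cell with the head either idles or performs a step of $M$, announcing any departure of the head at the appropriate boundary. A cell without the head keeps its symbol. Either both of its letters are $\bot$, or one is $\bot$ and the other announces an arriving head, which the cell then acquires. One more transducer at the end reads only $\bot$.

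By induction on $t$, the states after $t$ transitions form a configuration with exactly one head. Each configuration arises from the previous one by idling or by a step of $M$. Conversely, every such computation defines runs of the transducers. □

Choose $s$ so that a row holds four binary fields, in this order: input letter, output letter, old state and new state. The *program* first excludes all rows whose input letter is not $\bot$. It then does the following for each transducer of Lemma 4.14 in turn.

1. Guess all columns outside the input field.
2. Exclude all rows that do not describe a transition.
3. Link each old-state column to the corresponding new-state column, taking $b$ and $b'$ from the codes of the initial and final states.
4. Guess the input field, and exclude all rows in which it differs from the output field.

Steps 1–3 choose a run, and step 4 passes its output on. Thus the program can succeed on some array with $T$ rows exactly when the transducers accept $\bot^T$.

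The problem $P(\alpha,\omega,\lambda)$ starts with a variable that has value $x$ and no operators. It continues with
$$\underbrace{C,\ I_{E_0}}_{\text{source}},\qquad\underbrace{\mathrm{Format},\ \text{program},\ J^R}_{\text{body}},\qquad\underbrace{B_{E_0},\ B_{10}}_{\text{sink}}.$$
The only goal is the value $x$ for the last gate. The first move of that gate can only be $1\to x$, so the problem is solvable exactly when that gate can move at all.

**Theorem 4.15.** *$P(\alpha,\omega,\lambda)$ is solvable if and only if $M$ can go from $\alpha$ to $\omega$ within the $\ell$ cells in at most $T$ steps. For fixed $M$, the problem has $O(\ell+\lambda)$ variables and is computable in space $O(\log(\ell+\lambda))$.*

*Proof.* $\Leftarrow$: The first gate outputs $1x$, and the source outputs $w^0$. Format produces an array on which the program succeeds. The final $J^R$ turns the resulting array back into $w^0$. By Lemma 4.3(b), $B_{E_0}$ can then output $10x$, and the last gate can output $1x$.

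$\Rightarrow$: In a plan, let $w$, $w'$ and $u$ be the outputs of the source, the body and $B_{E_0}$. The first gate outputs $1$ or $1x$, so $w\preceq w^0$. The goal forces $1x\preceq u$, so $w^0\preceq\Phi_{E_0}(u)\preceq w'$. Since the body is conservative,
$$|w^0|_x\le|w'|_x\le|w|_x\le|w^0|_x.$$
Hence $w=w^0$, and all the conservative segments that make up the body have lossless outputs. By Lemmas 4.11 and 4.12, the program succeeds on an array with $T$ rows. Lemma 4.14 gives the computation.

For fixed $M$, each cell contributes one of finitely many fixed segments. The source and the sink each consist of $\lambda$ repetitions of a fixed segment and a constant number of further gates. This gives the bounds on size and space. □

### 4.3 Example

The sequence $E(1,1)=(1x,0x,01,10)$ acts on the walk $1x$ as follows:
$$1x\ \mapsto\ 10x\ \mapsto\ 101x\ \mapsto\ 10x1x\ \mapsto\ 1x0x1x=\langle\beta_2\rangle.$$
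One lossless execution of $J$ on the sizes $(4,4)$ has the bit strings
$$10101\,\mathbf{0110}\,10101\ \mapsto\ 10101\,\mathbf{0010}\,10101\ \mapsto\ 10101\,\mathbf{1010}\,10101.$$
The last string is $\beta_3\beta_5$, so the offset is $-1$.

## 5. One DTG of Size 6 Is PSPACE-Complete

Let $D=\{0,1\}\times\mathbb Z_3$, and call the first component of a value its *type*. For a predecessor with value $(t',a)$ and a variable with value $(t,b)$, define
$$f\big((t',a),(t,b)\big)=(t,b'),$$
where $b'$ is given by Table 3.

| $t'$ | $t$ | $b'$ |
|---|---|---|
| 0 | 0 | $2$ if $a=1$ and $b=0$; otherwise $a$ |
| 0 | 1 | $a$ |
| 1 | 0 | $a+1$ |
| 1 | 1 | $0$ if $a=1$ and $b=0$; otherwise $-a$ |

Table 3: The rule $f$. Arithmetic is modulo 3.

An *$f$-chain* is a problem in which all variables have domain $D$ and the first has no operators. Every other variable has the same DTG, with an edge $d\to f(l,d)$ labelled $l$ whenever $f(l,d)\ne d$. Only the last variable has a goal.

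### 5.1 Intuition

Types never change, so the initial state stores one permanent bit in each variable. Two adjacent bits select a row of Table 3. The first row is an inserter, the last is a blocker, and the other two are copiers.

The table provides an inserter and a blocker for only one arc. However, some rows also rename the three values. The third row rotates the names, and the last reflects them. Together they bring any arc we need into position.

### 5.2 Formal Proof

Call the arcs $1x,x0,01$ *positive*, and the arcs $x1,0x,10$ *negative*. The signs alternate along $E^*$ and along each $E(p,q)$. Each $E(p,q)$ starts with a positive arc and ends with a negative one, so the signs also alternate along $E_0$.

In $P(\alpha,\omega,\lambda)$, blockers occur only in filters and in the sink, which ends with $B_{1x},B_{10}$. Hence the following holds.

$(*)$ *Every blocker other than the last gate is followed by an inserter or a blocker whose arc has the opposite sign.*

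**Lemma 5.1.** *$P(\alpha,\omega,\lambda)$ can be translated into an $f$-chain that is solvable if and only if $P(\alpha,\omega,\lambda)$ is. Each gate is replaced by a bounded number of variables, whose initial values depend only on that gate and the preceding one.*

*Proof.* Two modifications preserve solvability. We may add a copier between two gates, and we may add $B_e$ directly after $I_e$. In both cases the new gate can reproduce its input and outputs only subsequences of it, by Lemma 4.2.

We give each variable of the $f$-chain a type $t$ and a bijection $\varphi:\{0,1,x\}\to\mathbb Z_3$. The value $(t,\varphi(a))$ represents the letter $a$. The *marked arc* of the variable is $\varphi^{-1}(0)\varphi^{-1}(1)$, and it determines $\varphi$.

Suppose that the predecessor has bijection $\varphi$ and marked arc $ab$, and let $c$ be the third letter. Table 3 gives the following ways to continue.

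| Types $(t',t)$ | New bijection | The variable acts as | New marked arc |
|---|---|---|---|
| $(0,0)$ | $\varphi$ | $I_{ab}$ | $ab$ |
| $(0,1)$ | $\varphi$ | $C$ | $ab$ |
| $(1,0)$ | $\varphi+1$ | $C$ | $ca$ (same sign) |
| $(1,1)$ | $-\varphi$ | $B_{ab}$ | $ac$ (opposite sign) |

Alternating the types cycles through all six combinations of a type and an arc of the current sign. So if $e$ has the sign of the current marked arc, we can append at most five copiers and then either $I_e$ or $B_e$.

Start with the constant variable, of type 0 and with marked arc $1x$. Follow it by a variable of type 1, which is the first copier. The next gate is $I_{1x}$, whose sign is right.

Translate the remaining gates from left to right. After a blocker the sign is right by $(*)$. If the sign is wrong after an inserter $I_e$, append $B_e$, which reverses it.

The constant variable starts at its representative of $x$, and all other variables start at their representatives of 1. The goal of the last variable is its representative of $x$. The type and marked arc reached after a gate depend only on that gate, which proves the last claim. □

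**Theorem 5.2.** *Plan existence for $f$-chains is PSPACE-complete, and so is deciding whether the last variable can ever move. Every language in nondeterministic linear space has a logarithmic-space reduction to these problems that maps inputs of length $N$ to chains with $O(N)$ variables.*

*Proof.* A nondeterministic algorithm can store one state and guess moves. Membership in PSPACE follows from Savitch's theorem (1970).

By tape compression, a language in nondeterministic linear space is accepted by a one-tape machine $M$ that uses $\ell=N+2$ cells. We may assume that $M$ erases its tape and returns its head before accepting, so that there is one accepting configuration $\omega$.

Choose $\lambda=O(N)$ so that $2^\lambda$ bounds the number of configurations. Let $\alpha$ be the initial configuration, and apply Theorem 4.15 and Lemma 5.1. In the resulting chain, the last variable can reach its goal exactly when it can move.

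Hardness follows because the truth of quantified Boolean formulas is PSPACE-complete and decidable in linear space. □

**Proposition 5.3.** *Plan existence for $\mathbb{C}_n^k$ is PSPACE-complete for every $k\ge3$. Hardness holds, with linearly many variables, even if every variable after the first has one of the four deterministic ternary DTGs given by the rows of Table 3.*

*Proof.* Remove from each variable of an $f$-chain the three values of the other type. Membership is proved as before. □

**Proposition 5.4.** *Under the Exponential Time Hypothesis, plan existence for $f$-chains with $n$ variables cannot be decided in time $2^{o(n/\log n)}$.*

*Proof.* The hypothesis excludes time $2^{o(c)}$ for 3-SAT with $c$ clauses (Impagliazzo, Paturi, & Zane, 2001). Such a formula has length $O(c\log c)$, and 3-SAT is decidable in linear space. Theorem 5.2 gives $n=O(c\log c)$. □

**Proposition 5.5.** *Given words $u_0,\dots,u_6$ over $D$, it is undecidable whether there is a $t\ge0$ such that the last variable can move in the $f$-chain with initial state $u_0u_1^tu_2u_3^tu_4u_5^tu_6$.*

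*Proof.* We reduce from halting on a blank, one-way infinite tape. Let $M$ erase its tape and return to the first cell when it halts. Let $\alpha_t$ and $\omega_t$ be its initial and halting configurations on $t+2$ cells. Choose an integer $c$ such that $2^{c(t+1)}$ bounds the number of configurations for all $t$. Then $M$ halts if and only if some $P(\alpha_t,\omega_t,c(t+1))$ is solvable.

The gate sequence of this problem has the form $A_0A_1^{t+1}A_2A_3^{t+1}A_4A_5^{t+1}A_6$. Here $A_1$ and $A_5$ come from Lemma 4.13, and $A_3$ is the segment for a blank cell. All $A_i$ are computable from $M$.

By Lemma 5.1, all copies of a repeated segment after the first have the same translation. Absorbing each first copy into the preceding fixed word gives the required form. □

## 6. $\mathbb{C}_n^k$ Needs Space $\Theta(n\log k)$

To measure constant factors, we use nondeterministic machines with a read-only input and one binary work tape. For a language $L\subseteq\{0,1\}^*$, let $\sigma(L)$ be the infimum of the numbers $a$ such that some machine accepts $L$ using at most $aN$ work cells on all inputs of sufficiently large length $N$.

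For fixed $k$, define $\sigma_k$ in the same way for plan existence in $\mathbb{C}_n^k$, with the number $n$ of variables in place of $N$. Problems are given as lists of DTGs, initial values and goals, in chain order.

### 6.1 Intuition

Section 4 spends a constant number of variables on each bit of tape, which gives a linear lower bound. To gain the factor $\log k$, each variable must handle about $\log k$ bits.

For large $k$ this can be done directly. One variable stores about $\log k$ bits of tape. Each variable of the source multiplies the length of the message by about $k/2$, and each variable of the sink divides it by the same amount. The three parts have about the same length, which explains the constant $1/3$.

### 6.2 Formal Proof

**Lemma 6.1.** *For every positive integer $c$ there is a language $L$ with $c\le\sigma(L)<\infty$.*

*Proof.* Let $L$ consist of the padded machine descriptions $z$ such that the described machine has no accepting computation on $z$ within $c|z|$ work cells. A universal machine accepts the complement of $L$ in nondeterministic linear space. This class is closed under complement (Immerman, 1988; Szelepcsényi, 1988), so $\sigma(L)<\infty$.

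A machine witnessing $\sigma(L)<c$ would accept a sufficiently padded description of itself if and only if it did not. □

**Lemma 6.2.** *Let $K\ge2$ and $\lambda\ge1$. Consider $r$ transducers with at most $q$ states each, over an alphabet $\Sigma$ that contains $\bot$. There is a chain problem with $r+2\lambda+2$ variables, each with at most $\max(2K,\,q(|\Sigma|+1))$ values, that is solvable if and only if the transducers accept $\bot^T$ for $T=K^\lambda$.*

*Proof.* The source consists of $c_0,\dots,c_\lambda$, all starting at 0. The DTG of $c_0$ is $0\to1\to2$. Every other $c_i$ has the edges $j\to j+1$ on $\mathbb Z_{2K}$. Such an edge is enabled by the odd values of the predecessor if $j\in[0..K-1]$, and by the even values otherwise. Each move of $c_{i-1}$ allows $K$ moves of $c_i$. So the maximum number of moves of $c_\lambda$ is $2T$. We say that $c_\lambda$ *shows* $\bot$ at odd values and a separator $*$ at even values.

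Each transducer becomes one variable. Its values are pairs of a state and an element of $\Sigma\cup\{*\}$, and it shows the second component. A transition from $p$ to $p'$ that reads $a$ and writes $b$ gives an edge $(p,*)\to(p',b)$, enabled when the predecessor shows $a$. The edges $(p',b)\to(p',*)$ are enabled when the predecessor shows $*$. The initial and goal values pair $*$ with the initial and final states.

Such a variable makes at most as many moves as its predecessor. If both make $2T$ moves, it reads each of the predecessor's $T$ letters exactly once and in order.

The sink consists of $e_0,\dots,e_\lambda$, all starting at 0 and with the edges $j\to j+1$ on $\mathbb Z_{2K}$. For $e_0$, the predecessor must show a letter if $j$ is even, and $*$ if $j$ is odd. For the others, the predecessor must have the value $K$ if $j$ is even, and 0 if $j$ is odd. The goal of $e_\lambda$ is 2. Each move of $e_i$ with $i\ge1$ needs $K$ further moves of $e_{i-1}$. So this goal requires $2T$ moves of $e_0$, and hence of its predecessor, and $2T$ moves suffice.

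In a plan, $c_\lambda$ and all transducer variables therefore make exactly $2T$ moves, and their trajectories describe accepting runs. Conversely, accepting runs give such trajectories. □

**Theorem 6.3.** *There is an absolute constant $c>0$ such that $c\log k\le\sigma_k\le\log k$ for all $k\ge3$. Moreover, $\sigma_k\ge(1/3-o(1))\log k$ as $k\to\infty$.*

*Proof.* By coding in long blocks, a state can be stored in $(1+\delta)n\log k$ bits for any $\delta>0$ and large $n$. Markers and logarithmic counters likewise cost an arbitrarily small fraction of the tape. Guessing moves thus gives $\sigma_k\le\log k$.

Suppose that a logarithmic-space reduction maps the inputs of $L$ of length $N$ to problems in $\mathbb{C}_n^k$ with $n\le\rho N+O(1)$. We can run a machine for plan existence and recompute the symbols of its input on demand. This shows that
$$\sigma(L)\le\rho\,\sigma_k.\tag{1}$$
Lemma 6.1 and the linear reduction of Proposition 5.3 now give $\sigma_3>0$. Clearly $\sigma_k\ge\sigma_3$ for $k\ge3$.

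For large $k$, fix a language $L$ with $a=\sigma(L)\in[1,\infty)$, and a machine for it that uses at most $(a+1)N$ cells on long inputs. Pack its input and work tapes into one tape with $b$ bits per cell. The new machine marks the cells that contain the two simulated heads, and keeps their positions within these cells in its control. It has $O(2^b)$ tape symbols and $O(b^2)$ states, and it uses $(a+2)N/b+O(1)$ cells.

A shortest accepting computation of the original machine has at most $2^{(a+1)N+O(\log N)}$ steps. Each step is simulated in $O(N)$ steps, and so is a final erasure of the tape. For large $N$ the total is at most $2^{(a+2)N}$. The finitely many shorter inputs can be decided by table.

Apply Lemmas 4.14 and 6.2 with
$$K=\lfloor k/2\rfloor,\qquad\lambda=\lceil(a+2)N/\log K\rceil.$$
The transducer variables have $O(2^bb^4)$ values, so we can take $b=(1-o(1))\log k$ and stay within $k$ values. For fixed $k$, the reduction runs in logarithmic space. By (1),
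$$a\le(a+2)\left(\frac1b+\frac2{\log K}\right)\sigma_k .$$
Hence $\liminf_k\sigma_k/\log k\ge a/(3(a+2))$. Lemma 6.1 lets us take $a$ arbitrarily large, which proves the asymptotic bound. Together with $\sigma_k\ge\sigma_3>0$, it gives the constant $c$. □

The argument for $\sigma_3>0$, applied to Theorem 5.2, shows that $f$-chains alone already need linear nondeterministic space.

## 7. Discussion

Chains remain PSPACE-complete when their components are identical, deterministic and six-valued, and when there is a single goal. A tractability result has to use some property of the DTG that $f$ lacks.

We have not determined the smallest size of a single hard DTG. Two values are tractable, and sizes 3, 4 and 5 remain open. Our method needs three values to carry a message and two disjoint copies of them to store a permanent bit. A smaller DTG would have to keep the description of the instance in some other way.

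The constants in Section 4 are very large, mainly because of the Chinese remainder argument in Lemma 4.8. The resulting lower bound on $\sigma_3$ is positive but tiny. For large $k$ the bounds differ by a factor of $3+o(1)$, and we do not know whether either is tight.
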